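\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\SDR}{\Sigma_{\text{DR}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}

\title{The diameters of subset partition graphs\\as a function of both parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kalai and Kleitman bounded the diameter of a $d$-polyhedron with $n$ facets by $n^{O(\log d)}$, and Gallagher and Kim carried Todd's refinement over to subset partition graphs with dimension reduction. We show that the correct exponent for these graphs has order $\sqrt{\log(2+d/\log n)}$. The upper bound holds for all $n\ge 2d$ and applies to polyhedra. The lower bound holds from $n=2d$ until $n$ is almost exponential in $d$: it suffices that $d/\log n$ exceed a fixed iterated logarithm of $n$. It is attained by graphs with all four standard properties, and by simplicial complexes with highly connected links. For families of $d$-multisets on $n\le d$ symbols, we show that the logarithm of the maximal diameter has order $\log d+\log^{3/2}n$.
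\end{abstract}

\section{Introduction}

The simplex algorithm walks along the edges of a polyhedron, so a polynomial pivot rule can exist only if polyhedra have polynomial diameter. Hirsch proposed the bound $n-d$ for $d$-dimensional polyhedra with $n$ facets. Klee and Walkup (see~\cite{KW}) refuted it for unbounded polyhedra, and Santos (see~\cite{Santos}) refuted it for polytopes. The Polynomial Hirsch Conjecture asks for any bound polynomial in $n$ and $d$.

The general upper bounds rest on one fact: each face of a polyhedron has a connected graph. Eisenbrand, H\"ahnle, Razborov, and Rothvo\ss{} isolated this fact in their connected layer families (see~\cite{EHRR}), and Kim recast it as the dimension reduction property of subset partition graphs (see~\cite{Kim}). The Polymath~3 project (see~\cite{Polymath}) asked what it implies by itself. H\"ahnle conjectured that it implies the bound $d(n-1)$, even for multisets (see~\cite{SantosSurvey}).

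Kalai and Kleitman proved the upper bound $n^{2+\log_2 d}$ for polyhedra in~\cite{KK}, and Todd sharpened it to $(n-d)^{\log_2 d}$ in~\cite{Todd}. The exponent was lowered further by Sukegawa in~\cite{Sukegawa}, and to $\log_2 O(d/\log^2 d)$ by Liu, Ge, and Ye in~\cite{LGY}. In this paper we show that dimension reduction gives the exponent $O(\sqrt{\log(2+d/\log n)})$, and that it gives nothing better, except possibly in a thin range where $d/\log n$ grows more slowly than every iterated logarithm. (See Theorem~\ref{thm:main}.) For multisets, $d$ may be much larger than $n$, and we show that the dependence on $d$ is then polynomial with an absolute exponent. (See Theorem~\ref{thm:multi}.)

\section{Preliminaries and notation}

Logarithms have base $2$, and $\log^{(k)}$ is the $k$-fold iterated logarithm. A \emph{$d$-dimensional subset partition graph} on the symbol set $[n]=\{1,\dots,n\}$ is a connected graph whose vertices are pairwise disjoint nonempty families of $d$-subsets of $[n]$. Two $d$-sets are \emph{neighbors} if they share $d-1$ symbols. The standard properties are the following.
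\begin{itemize}
\item {\bf dimension reduction:} for each $F\subseteq[n]$, the vertices having a member that contains $F$ induce a connected or empty subgraph.
\item {\bf adjacency:} neighbors lie in equal or adjacent vertices.
\item {\bf strong adjacency:} adjacency holds, and for each edge some member of one end is a neighbor of some member of the other.
\item {\bf endpoint-count:} no $(d-1)$-set lies in more than two of the $d$-sets.
\end{itemize}
We write $\SDR(d,n)$ for the largest diameter under dimension reduction. Merging the vertices at equal distance from a suitable vertex shows that it is attained on a path (see~\cite{Kim}). Such a path is a \emph{connected layer family}, and its vertices are its \emph{layers}. If $d<n<2d$, the two end layers share a symbol, which we may fix and delete. Conversely, we may add a new symbol to all members. So $\SDR(d,n)=\SDR(n-d,2(n-d))$ in that range, and it suffices to treat $n\ge2d$. We write $H(d,n)$ for the largest diameter of a connected layer family of $d$-multisets of $[n]$, where $F$ also ranges over multisets.

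Eisenbrand et al.\ proved in~\cite{EHRR} that $\SDR(n/4,n)=\Omega(n^2/\log n)$, and Bogart and Kim obtained the same order with all four properties in~\cite{BK}. For multisets, $H(d,n)\ge d(n-1)$ (see~\cite{SantosSurvey}). Gallagher and Kim proved $\SDR(d,n)\le(n-d)^{1+\log d}$ in~\cite{GK}, and drew attention to the gap between the bounds. Benedetti and Menara give a binomial upper bound of the same type in~\cite{BM}.

As in~\cite{Polymath}, it helps to allow members of different sizes. A \emph{layered family} of \emph{length} $T$ and \emph{gap} $s\ge1$ is a sequence $\cA_1,\dots,\cA_T$ of nonempty families of sets, each set of size at least $s$, such that:
\begin{enumerate}
\item[(L1)] if $A\in\cA_i$, $B\in\cA_k$ and $i\le j\le k$, then some member of $\cA_j$ contains $A\cap B$;
\item[(L2)] if $A$ and $B$ lie in different layers, then $|A\setminus B|\ge s$.
\end{enumerate}
The gap is $1$ unless we say otherwise. Pairs of indices are ordered lexicographically. The \emph{rows} of a set $X\subseteq V\times Z$ are the sets $X_v=\{z:(v,z)\in X\}$.

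A sequence $\cK_1,\dots,\cK_T$ of simplicial complexes, each containing $\emptyset$, is \emph{convex} if $\cK_i\cap\cK_k\subseteq\cK_j$ whenever $i\le j\le k$. For $F\in\cK_t$, put
\[\Lambda_t(F)=\{v\notin F: F\cup\{v\}\in\cK_t\}.\]

We use the following classical facts.
\begin{itemize}
\item A sum of at most $M$ samples from a population of zeros and ones, drawn with or without replacement, falls short of its mean by $\lambda$ or more with probability at most $\exp(-2\lambda^2/M)$ (Hoeffding~\cite{Hoeffding}).
\item Let $Z(f)\subseteq\F_q^2$ be the zero set of $f\in\F_q[x,y]$. If $f$ and $g$ are coprime, then $|Z(f)\cap Z(g)|\le\deg f\cdot\deg g$ (B\'ezout).
\item An absolutely irreducible projective plane curve of degree $e$ over $\F_q$ has at least $q+1-(e-1)(e-2)\sqrt q$ rational points (Weil; see~\cite{AP} for singular curves). Hence $|Z(f)|\ge q-e^2\sqrt q$ if $f$ is absolutely irreducible of degree $e$.
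\item A join of $r$ complexes, each having a vertex, is $(r-2)$-connected. If two complexes are $j$-connected and their intersection is $(j-1)$-connected, then their union is $j$-connected (see~\cite{Bjorner}).
\end{itemize}

\section{Faces with long lifetimes}

The next lemma applies the two-sided argument of Kalai and Kleitman to blocks of symbols, at many scales at once. Its use of random samples follows Clarkson (see~\cite{Clarkson}) and sample compression (see~\cite{FW}). In this section $\ell$ is an integer exceeding a large absolute constant $\ell_0$, and
\[K=2^\ell,\qquad T=K^{200\ell}.\]

\begin{lemma}\label{lem:core}
Let $\cK_1,\dots,\cK_T$ be a convex sequence on a set $V$ of size $K^{\ell+23}$. Then there are $t$ and $F\in\cK_{t-1}\cap\cK_{t+1}$ with $|\Lambda_t(F)|\le2|V|/K$.
\end{lemma}
\begin{proof}
For $0\le k\le\ell$ put $M_k=K^{k+23}$. Put $b_0=1$, and $b_k=K^{k+17}$ for $k\ge1$. We run a random process. Its state consists of an interval $I\subseteq[T]$, a set $F$ that belongs to $\cK_t$ for all $t\in I$, and disjoint sets $C_0,\dots,C_\ell\subseteq V$. Initially $I=[T]$, $C_\ell=V$, and the other sets are empty. At most $M_k$ vertices will ever enter $C_k$. Give each vertex of $C_k$ the weight $2^k/M_k$, and let $\Phi$ be the total weight. Initially $\Phi=K$.

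\emph{One round.} A \emph{block} of level $k$ at time $t$ is a $b_k$-subset $G$ of $C_k\setminus F$ with $F\cup G\in\cK_t$. Scan $I$ from left to right and collect pairwise disjoint blocks of each level, adding blocks at each time until no more can be added. At level $k$, use a fixed rule that depends only on $F$, $I$ and $C_k$. Let $I^-$ be the initial segment of times after which the collected weight is at most $2\Phi/3$. Define the final segment $I^+$ by a separate scan from right to left.

Suppose that $[a,b]=I\setminus(I^-\cup I^+)$ is nonempty. The vertices collected both from the left by time $a$ and from the right by time $b$ weigh more than $\Phi/3$. So for some $k$ they include more than $|C_k|/3\ge b_k/3$ vertices of $C_k$. If $k\ge1$, each scan has at most $K^6$ blocks of level $k$, so a left block and a right block meet in a set $G$ of size at least $b_k/(3K^{12})=M_k/(3K^{18})$. If $k=0$, two blocks meet in a set $G$ of size one. Given $k$, choose the two blocks by a fixed rule. By convexity, $F\cup G$ is a face throughout $[a,b]$. Replace $(F,I)$ by $(F\cup G,[a,b])$, call this a \emph{step of level $k$}, and scan again. Stop when $I^-\cup I^+=I$.

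Successive steps add disjoint sets to $F$. So any chain of steps, even over several rounds, contains at most $3K^{18}$ steps of each level $k\ge1$ and at most $K^{23}$ of level $0$. The segments $I^\pm$ met during the round therefore number at most $K^{24}$, and they cover the interval with which the round began. Make the longest one the new $I$, and undo the steps taken after it was defined. Let $C_k'$ be the part of $C_k$ that was not collected in scanning this segment. These parts have total weight at least $\Phi/3$, and
\begin{equation}\label{eq:thin}
C_k'\text{ contains no block of level $k$ at any time in $I$.}
\end{equation}
Remove $C_k'$ from $C_k$ for every $k$. For $k\ge1$, \emph{transfer} to $C_{k-1}$ the set $C_k''$ of the first $\lfloor|C_k'|/K\rfloor$ elements of $C_k'$ in a uniformly random ordering of $V$. Each round and level has its own independent ordering. This ends the round.

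Since $C_k''$ weighs at most half as much as $C_k'$, a round multiplies $\Phi$ by at most $5/6$. Run $8\ell$ rounds. As $(5/6)^8<1/4$, we end with $\Phi\le1/K$ and $|I|\ge K^{8\ell}$. Let $t$ be the second element of the final $I$, and put $\Lambda=\Lambda_t(F)$ for the final $F$.

\emph{The transfers are representative.} We claim that, with positive probability, every transfer satisfies
\begin{equation}\label{eq:sample}
\frac{|\Lambda\cap C_k'|}{M_k}\le\frac{|\Lambda\cap C_k''|}{M_{k-1}}+\frac2{K^2}.
\end{equation}
Fix a round and a level $k\ge1$, and condition on all the other orderings. This fixes $C_k'$. For a fixed set in place of $\Lambda$, the mean of $|\Lambda\cap C_k''|$ is at least $|\Lambda\cap C_k'|/K-1$. By Hoeffding's inequality, \eqref{eq:sample} then fails with probability at most $\exp(-2M_{k-1}/K^4)=\exp(-2Kb_k)$.

It remains to count the possible sets $\Lambda$. For each round, record the chosen segment and its side. For each step that was not undone, record its level and the interval $[a,b]$, and also record $G$ if the level is below $k$. From this chronological record we can recompute $F$, $I$ and $C_k,\dots,C_\ell$ throughout the process without the unknown ordering, since that ordering feeds only $C_{k-1}$. So the record determines $\Lambda$.

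By~\eqref{eq:thin}, fewer than $b_i$ vertices of any one set $C_i'$ enter $F$ after that set is formed. Hence the recorded steps of level below $k$ add at most $8\ell(b_1+\dots+b_k)\le16\ell b_k$ vertices in all. The other recorded steps number at most $3\ell K^{18}\le3\ell b_k$. A vertex or an interval takes $O(\ell^2)$ bits, so there are $2^{O(\ell^3b_k)}$ records. As $K=2^\ell$, a union bound over the records and the $8\ell^2$ transfers proves the claim.

Finally, follow the quantity $\sum_k|\Lambda\cap C_k|/M_k$ through the process. It starts at $|\Lambda|/|V|$ and ends at a value at most $\Phi\le1/K$. Removing $C_0'$ does not change it, since $\Lambda\cap C_0'=\emptyset$ by~\eqref{eq:thin}. By~\eqref{eq:sample}, the transfers lower it by at most $16\ell^2/K^2\le1/K$ in all.
\end{proof}

\begin{lemma}\label{lem:weighted}
Let $\cK_1,\dots,\cK_T$ be a convex sequence on any finite set, and let $\mu$ be a probability measure on that set. Then there are $t$ and $G\in\cK_{t-1}\cap\cK_{t+1}$ such that $|G|>K^\ell$ or $\mu(\Lambda_t(G))\le3/K$.
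\end{lemma}
\begin{proof}
Draw $x_1,\dots,x_M$ independently from $\mu$, where $M=K^{\ell+23}$, and write $x(S)=\{x_i:i\in S\}$. Fix $t$ and $S\subseteq[M]$ with $|S|\le K^\ell$, and condition on the draws indexed by $S$. If $x(S)\in\cK_t$, then by Hoeffding's inequality
\begin{equation}\label{eq:approx}
|\{i:x_i\in\Lambda_t(x(S))\}|\ge\big(\mu(\Lambda_t(x(S)))-1/K\big)M
\end{equation}
fails with probability at most $\exp(-M/(2K^2))$. There are $\exp(O(\ell^2K^\ell))$ pairs $(t,S)$, so we may fix draws for which~\eqref{eq:approx} never fails.

The complexes $\{S\subseteq[M]:x(S)\in\cK_t\}$ form a convex sequence. Take $t$ and $F$ from Lemma~\ref{lem:core}, and put $G=x(F)$. At most $2M/K$ indices satisfy $x_i\in\Lambda_t(G)$. If $|G|\le K^\ell$, then $G=x(S)$ for some $S$ of size at most $K^\ell$, and~\eqref{eq:approx} gives $\mu(\Lambda_t(G))\le3/K$.
\end{proof}

\section{Long layered families}

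We first build families that are long and have a large gap (Lemmas~\ref{lem:words} and~\ref{lem:concat}). We then multiply families in two ways. The first product is economical in symbols (Lemma~\ref{lem:sparse}), and the second is economical in dimension (Lemma~\ref{lem:additive}). When a set is partitioned into \emph{columns}, a \emph{transversal} is a subset with at most one element in each column.

\begin{lemma}\label{lem:words}
Let $N\ge2$ and let $q\ge100N^8$ be prime. One can partition $\F_q^2$ into $q$ columns of size $q$ and, for each $j\in[N]$ and $a\in\F_q$, choose transversals of size at least $q/25$, called the \emph{words of level $j$ and label $a$}, with the following properties. Call a set \emph{$j$-free} if it has at most $q/100$ elements and, for every $a$, lies in a word of level $j$ and label $a$.
\begin{enumerate}
\item[(a)] The empty set is $j$-free, and so is the intersection of two words of level $j$ with different labels.
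\item[(b)] The intersection of words of levels $j<j'$ is $i$-free for every $i\in[N]$ with $i>j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\delta=N^2$, so that $q\ge100\delta^4$. Partition the plane at random. A given set of at least $q/2$ points meets at most $q/20$ columns with probability at most $2^q20^{-q/2}=5^{-q/2}$. There are at most $q^{\delta^2}<5^{q/2}$ polynomials of degree at most $\delta$. By Weil's bound, we may therefore fix a partition in which $Z(g)$ meets more than $q/20$ columns for every absolutely irreducible $g$ of degree at most $\delta$.

Put $p_j=(j,0)$. Let $\cP(j,a)$ be the set of polynomials $f$ of degree at most $jN$ with
\[f(p_j)=0,\qquad\nabla f(p_j)=(a,1),\qquad f(p_i)=1\quad(j<i\le N).\]
By Hermite interpolation, $\cP(j,a)$ contains a polynomial $h_{j,a}=y+g(x)$ of degree at most $N$.

Let $f\in\cP(j,a)$. As $\nabla f(p_j)\ne0$, exactly one irreducible factor $f^*$ of $f$ vanishes at $p_j$, and it is a simple factor. It is absolutely irreducible, since otherwise two conjugate factors would vanish at the rational point $p_j$. Moreover $f^*$ determines $j$ and $a$. Indeed, $p_j$ is the last of $p_1,\dots,p_N$ at which $f^*$ vanishes, and the gradient there is a nonzero multiple of $(a,1)$.

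Call a transversal $X$ \emph{sparse} if $|X\cap Z(g)|\le\delta^2$ for every irreducible $g$ of degree at most $\delta$. A word of level $j$ and label $a$ is a transversal $X$ of size at least $q/25$ such that, for some $f\in\cP(j,a)$, we have $X\subseteq Z(f)$ and the same inequality holds for all such $g$ not proportional to $f^*$. Two words that differ in level or label have non-proportional factors $f^*$, so their intersection is sparse.

Suppose that $X$ is sparse and $X\subseteq Z(f)$ with $f\in\cP(j,a)$. Then $|X|\le\delta^3\le q/100$. Add a point of $Z(f^*)\setminus Z(f/f^*)$ in every column that contains such a point and misses $X$. By B\'ezout's bound, the result has at least $q/20-\delta^2\ge q/25$ points. The other factors of $f$ vanish at no new point, and an irreducible $g$ of degree at most $\delta$ not dividing $f$ has at most $\delta^2$ zeros in $Z(f)$. So $X$ lies in a word of level $j$ and label $a$.

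The polynomials $h_{j,a}$ now show that $\emptyset$ is $j$-free. If $f\in\cP(j,a)$ and $f'\in\cP(j,a')$ with $a\ne a'$, then the polynomials $\lambda f+(1-\lambda)f'$ vanish on $Z(f)\cap Z(f')$ and realize every label at level $j$. This proves (a). If $f\in\cP(j,a)$ and $i>j$, then $fh_{i,a'}$ lies in $\cP(i,a')$ for every $a'$ and vanishes on $Z(f)$. This proves (b).
\end{proof}

The next construction uses two parts whose levels move in opposite directions and whose labels are added. This idea comes from the meshes of Eisenbrand et al.\ in~\cite{EHRR}. We apply it to every column separately, as in Forney's concatenation of codes (see~\cite{Forney}).

\begin{lemma}\label{lem:concat}
Let $N$ and $q$ be as in Lemma~\ref{lem:words}. Suppose there is a layered family of transversals of $m$ columns of size $q$, with length $T$ and gap $s$. Then there is one with $2qm$ columns of size $q$, length $NT$ and gap $sq/40$.
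\end{lemma}
\begin{proof}
View the members of the given family $\cA$ as partial functions $[m]\to\F_q$. Replace each column $c$ by two copies of $\F_q^2$, so that a subset $X$ of the new ground set consists of pairs $X_c=(X_c^+,X_c^-)$. Such a pair \emph{encodes $a$ at stage $j$} if it consists of words of levels $j$ and $N+1-j$ whose labels add up to $a$. It is \emph{open at stage $j$} if its parts lie in words of these levels and at least one part is free at its level. An open pair extends to an encoding of any $a$: extend the other part to a word, and then choose the label of the free part.

Layer $(j,t)$ consists of all $X$ for which there is $A\in\cA_t$ such that, at stage $j$, the pair $X_c$ encodes $A(c)$ if $A(c)$ is defined, and is open otherwise.

Let $X$ and $X'$ come from $A$ and $A'$ in different layers $(j,t)$ and $(j',t')$. Suppose first that $j=j'$. By Lemma~\ref{lem:words}(a), the pair $X_c\cap X_c'$ is open unless $A(c)$ and $A'(c)$ are defined and equal. For an intermediate layer, take $A''\supseteq A\cap A'$ from (L1). Keep $X_c$ in the columns of $A\cap A'$. Extend $X_c\cap X_c'$ to an encoding of $A''(c)$ in the other columns of $A''$, and leave it unchanged elsewhere. This proves (L1) in this case.

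Suppose that $j\ne j'$, say $j<j'$. By Lemma~\ref{lem:words}(b), the first part of $X_c\cap X_c'$ is free at all stages after $j$, and the second part is free at all stages before $j'$. So every pair $X_c\cap X_c'$ is open at every stage in $[j,j']$, including the two ends. We may then extend according to any member of $\cA$, which proves (L1).

In both cases, there are at least $s$ columns $c$ in which $X_c$ is a pair of words and $X_c\cap X_c'$ is open. Each contributes at least $q/25-q/100\ge q/40$ elements to $X\setminus X'$.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $\cA$ be a layered family on $V$ with length $T\ge2$ and gap $|V|/R$. Let $\cB$ be one on $W$ with length $T'$ and gap $s\ge|V|+1$. Then there is a layered family with length $TT'$ and gap $s-|V|$ on at most $2\lceil\log T\rceil\lceil R\ln(3|W|)\rceil\,|W|$ symbols.
\end{lemma}
\begin{proof}
Call $U\subseteq V$ \emph{large} if $|U|\ge|V|/R$. Join each $w\in W$ to $\lceil R\ln(3|W|)\rceil$ independent random elements of $V$. A given $w$ has no edge to a given large $U$ with probability at most $1/(3|W|)$. Since $2^{|V|}|W|^{|V|}(3|W|)^{-|V|}<1$, we may fix an edge set $E\subseteq V\times W$ such that, for every large $U$, fewer than $|V|$ elements of $W$ have no edge to $U$.

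Let $Z=[\lceil\log T\rceil]\times\{0,1\}$, and let $Q_1,\dots,Q_T\subseteq Z$ be the graphs of distinct binary strings. Layer $(t,u)$ consists of all $X\subseteq E\times Z$ for which there are $A\in\cA_t$, $B\in\cB_u$ and a large $U\subseteq A$ such that each edge $e=(v,w)$ satisfies:
\begin{enumerate}
\item[(i)] if $v\notin A$, then $X_e=\emptyset$;
\item[(ii)] if $v\in A\setminus U$, then $X_e$ contains none of $Q_1,\dots,Q_T$;
\item[(iii)] if $v\in U$, then $X_e\subseteq Q_t$, with equality exactly when $w\in B$.
\end{enumerate}
The layers are nonempty, as we may take $U=A$. Note that $X_e\supseteq Q_i$ forces $i=t$ and $w\in B$.

Let $X$ and $X'$ lie in different layers $(t,u)$ and $(t',u')$, with data $(A,B,U)$ and $(A',B',U')$. At least $s$ elements $w\in B$ have no edge $e$ with $X_e'\supseteq Q_t$. At least $s-|V|$ of them have an edge to $U$, and each such edge contributes to $X\setminus X'$. This proves (L2).

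Let $(t'',u'')$ be an intermediate layer. If $t=t'$, put $A''=A$ and $U''=U$, and choose $B''\supseteq B\cap B'$ in $\cB_{u''}$. Here $(X\cap X')_e=Q_t$ forces $w\in B''$. If $t\ne t'$, choose $A''\supseteq A\cap A'$ in $\cA_{t''}$ and any $B''\in\cB_{u''}$, and put $U''=A''\setminus(A\cap A')$. This set is large by (L2). Here $X\cap X'$ is empty on the edges at $U''$, and none of its rows contains any $Q_i$. In both cases, adding $Q_{t''}$ to $X\cap X'$ on all edges between $U''$ and $B''$ gives a member of layer $(t'',u'')$.
\end{proof}

The next two lemmas mark time by Reed--Solomon codewords. If $p$ is prime, $J\le p$ and $T\le p^J$, let $S_1,\dots,S_T\subseteq\F_p^2$ be the graphs of distinct polynomials of degree less than $J$. Each has $p$ points, and any two share fewer than $J$.

\begin{lemma}\label{lem:uniform}
Let $\cA$ be a layered family of length $T$ on $V$ whose members have size at most $e$. Let $p$ be prime, with $p^J\ge T$ and $eJ<D\le p$. Then there is a layered family of $D$-sets of length $T$ on $|V|p^2$ symbols in which members of different layers share at most $eJ$ symbols.
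\end{lemma}
\begin{proof}
Layer $t$ consists of all $D$-sets $X$ for which there are $A\in\cA_t$ and $v\in A$ such that $X\subseteq A\times\F_p^2$, $X_v\subseteq S_t$, and all other rows have at most $J$ points. Let $X$ and $X'$ come from $A$ and $A'$ in different layers. Every row of $X\cap X'$ has at most $J$ points, and the nonempty rows are indexed by elements of $A\cap A'$. So $|X\cap X'|\le eJ$. In an intermediate layer $t''$, take $A''\supseteq A\cap A'$. By (L2) there is $v''\in A''\setminus(A\cap A')$. Add points of $S_{t''}$ to row $v''$ until the size is $D$.
\end{proof}

\begin{lemma}\label{lem:additive}
Let $\cA$ be a layered family of $D$-sets of length $T$ on $V$ in which members of different layers share fewer than $D/2$ symbols. Let $\cB$ be a layered family of length $T'$ on $W$ whose members have sizes in $(J,e]$. Let $p\ge e$ be prime with $p^J\ge T$. Then there is a layered family of length $TT'$ on $|V||W|p^2$ symbols whose members have sizes in $(J,e+DJ]$.
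\end{lemma}
\begin{proof}
Let $\cB^t_u$ consist of the graphs of all injections $B\to S_t$ with $B\in\cB_u$. For fixed $t$ these families form a layered family, since $e\le p$ allows partial injections to be extended. For $t\ne t'$, members of $\cB^t_u$ and $\cB^{t'}_{u'}$ share fewer than $J$ points.

At time $(t,u)$, call a subset of $W\times\F_p^2$ \emph{unborn} if it lies in no member of $\cB^t_1,\dots,\cB^t_u$, and \emph{dead} if it lies in no member of $\cB^t_u,\dots,\cB^t_{T'}$. A set that is neither lies in a member of $\cB^t_u$, by (L1). Layer $(t,u)$ consists of all $X$ for which there are $A\in\cA_t$ and $v\in A$ such that $X\subseteq A\times(W\times\F_p^2)$ and:
\begin{enumerate}
\item[(i)] $X_v\in\cB^t_u$, and all other rows have at most $J$ points;
\item[(ii)] fewer than $D/2$ rows are unborn, and fewer than $D/2$ rows are dead.
\end{enumerate}
The layers are nonempty, and the sizes are as claimed. Let $X$ and $X'$ lie in layers $(t,u)$ and $(t',u')$, with data $(A,v)$ and $(A',v')$. If $X\subseteq X'$, then $|X_v|>J$ forces $v=v'$ and $t=t'$, and then $u=u'$. This proves (L2).

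Now let $(t,u)<(t'',u'')<(t',u')$, and put $Y=X\cap X'$. If $t<t'$, then all rows of $Y$ have at most $J$ points, and the nonempty ones are indexed by elements of $A\cap A'$. Choose $A''\supseteq A\cap A'$ in $\cA_{t''}$, and fill one of its empty rows with a member of $\cB^{t''}_{u''}$. Condition (ii) holds because $|A\cap A'|<D/2$.

If $t=t'$, then $Y$ satisfies (ii) at time $(t,u'')$: it inherits the first half from $X$ and the second from $X'$. If $v=v'$, put $v''=v$. Otherwise all rows of $Y$ have at most $J$ points, and (ii) lets us choose $v''\in A$ whose row is neither unborn nor dead. In both cases $Y_{v''}$ extends to a member of $\cB^t_{u''}$, which proves (L1).
\end{proof}

\begin{lemma}\label{lem:long}
For each $k\ge0$ there is $\gamma_k\in(0,1]$ such that the following holds for all large $x$. If $\log^{(k)}n\le x\le n$, then there is a layered family on at most $n$ symbols with length at least $n^{\gamma_k\sqrt{\log x}}$ whose members have size at most $x(\log x)^k\log n$.
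\end{lemma}
\begin{proof}
First let $k=0$, so that $n=x$. Let $\ell$ be large, put $N=2^\ell$, and choose a prime $q$ between $100N^8$ and $200N^8$. Start with one column and one layer, holding a single one-element set, and apply Lemma~\ref{lem:concat} $\ell$ times. The result $\cA$ has length $2^{\ell^2}$. Its ground set $V$ has size $q(2q)^\ell=2^{O(\ell^2)}$, and its gap is $|V|/R$ with $R=80^\ell q=2^{O(\ell)}$.

Let $\cB$ consist of a single set of size $\ell|V|+1$, so that its gap is $\ell|V|+1$. Replace $\cB$ by its product with $\cA$ from Lemma~\ref{lem:sparse}, and do so $\ell$ times. As long as $|W|\le2^{2^\ell}$, each product multiplies $|W|$ by $2^{O(\ell)}$. So $|W|=2^{O(\ell^2)}$ throughout, while the final length is $2^{\ell^3}$. Taking $\ell$ to be a small multiple of $\sqrt{\log x}$ proves the case $k=0$.

Assume the statement for $k$, and let $\log^{(k+1)}n\le x\le n$. Put $m=\max(x,\log n)$ and $s=\lfloor\log n/(14\log m)\rfloor$. The inductive hypothesis applies with $m$ in place of $n$. If $s=0$, the family it provides suffices. Otherwise, truncate that family to length $T=\lceil m^{\gamma_k\sqrt{\log x}}\rceil$, and put
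\[e=\lfloor x(\log x)^k\log m\rfloor,\qquad J=\lceil\sqrt{\log x}\,\rceil,\qquad D=2eJ+1.\]
Choose a prime $p$ between $m^3$ and $2m^3$, and let $\cA$ be the family of $D$-sets from Lemma~\ref{lem:uniform}. Start with a single set of size $J+1$, and multiply it by $\cA$ using Lemma~\ref{lem:additive}, $s$ times. All member sizes are at most $J+1+sDJ\le4seJ^2$. Since $s\le m$ and $x\le m$, this is at most $m^3\le p$, as the lemma requires. It is also at most $x(\log x)^{k+1}\log n$. The number of symbols is at most $(J+1)(mp^4)^s\le m^{14s}\le n$. The length is $T^s$, and $s\ge\log n/(28\log m)$. So $\gamma_{k+1}=\gamma_k/28$ works.
\end{proof}

The \emph{dual graph} of a pure complex joins facets that are neighbors. We call a pure complex \emph{$r$-normal} if the link $L$ of each face, including the empty face, is $\min(r-2,\dim L-1)$-connected. This is the homotopy version of Serre's condition $(S_r)$. For $r=2$ it is equivalent, by induction on dimension, to normality: the facets containing any face induce a connected subgraph of the dual graph. Part (b) below uses H\"ahnle's doubling (see~\cite{Hahnle}) and the interpolation sets of Bogart and Kim (see~\cite{BK}).

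\begin{lemma}\label{lem:complex}
Let $r\ge2$ and $T\ge4$. Suppose there is a layered family of $(D+1)$-sets of length $T$ on $m$ symbols in which members of different layers share at most $(D-2)/r$ symbols. Then there exist:
\begin{enumerate}
\item[(a)] an $r$-normal complex of dimension $D-1$, with at most $rm$ vertices, whose dual graph has diameter at least $T-2$;
\item[(b)] a $2D$-dimensional subset partition graph on $2rm$ symbols with all four properties and diameter at least $\lfloor(T-1)/3\rfloor$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\cK_t$ be the complex generated by layer $t$. For $r\le\tau\le rT$, form the join
\[\Gamma_\tau=\cK_{t_1}*\dots*\cK_{t_r},\qquad t_i=\lfloor(\tau+i-1)/r\rfloor,\]
on $r$ disjoint copies of the symbol set. This is a convex sequence, and exactly one $t_i$ changes from $\tau$ to $\tau+1$. Put $\Gamma=\bigcup_\tau\Gamma_\tau$.

Let $Y\in\Gamma$ with $|Y|\le D$. The $\tau$ with $Y\in\Gamma_\tau$ form an interval. For each of them, the link of $Y$ in $\Gamma_\tau$ is a join of $r$ complexes that have vertices, so it is $(r-2)$-connected. By convexity, each of these links after the first meets the union of the earlier ones in its intersection with the preceding one. That intersection is a join in which $r-1$ factors are unchanged, so it is $(r-3)$-connected. Hence the link of $Y$ in $\Gamma$ is $(r-2)$-connected. The faces of size at most $D$ therefore form a pure $r$-normal complex $\Delta$, and so do the faces of size at most $D+1$.

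A face of size at least $D-1$ has more than $(D-2)/r$ elements in some copy, which determines the corresponding $t_i$. So it lies in at most $r$ of the complexes $\Gamma_\tau$. For a facet $X$ of $\Delta$, put $h(X)=\lfloor\tau/r\rfloor$ for the least $\tau$ with $X\in\Gamma_\tau$. Then $h$ differs by at most $1$ on neighbors. It takes the value $1$ and a value at least $T-1$, which proves (a).

(b) The faces of size $D+1$ have a connected dual graph. So any two facets of $\Delta$ are joined by a path of neighbors $X,X'$ with $X\cup X'\in\Gamma$. For each $i$ with $3\le3i\le\max h$, we may thus choose such a pair with $h(X_i)=3i-1$ and $h(X_i')=3i$. Every $D$-subset $Z$ of $X_i\cup X_i'$ is a facet of $\Delta$ at distance at most $1$ from both, so
\begin{equation}\label{eq:near}
h(Z)\in\{3i-1,3i\}.
\end{equation}
In particular, no two of the sets $X_i\cup X_i'$ share $D$ elements.

We define layers along a path. For each facet $X$ of $\Delta$, place $\widehat X=X\times\{0,1\}$ in layer $\lfloor h(X)/3\rfloor$. Also place $Y_i=(\widehat X_i\cap\widehat X_i')\cup((X_i\triangle X_i')\times\{0\})$ in layer $i$. The only pairs of neighbors are $\{Y_i,\widehat X_i\}$ and $\{Y_i,\widehat X_i'\}$. This gives strong adjacency. It also gives endpoint-count, as no three sets are pairwise neighbors.

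Let $F$ be a set of symbols, and let $\overline F$ be its projection to the first coordinate. If $|\overline F|>D$, then at most one member contains $F$. Otherwise, since $\Delta$ is normal, the layers in which some $\widehat X$ contains $F$ form an interval. If also $F\subseteq Y_i$, then $\overline F$ lies in a $D$-subset of $X_i\cup X_i'$, so by~\eqref{eq:near} this interval contains $i-1$ or $i$. Adding all such $i$ leaves an interval, which proves dimension reduction.
\end{proof}

\section{Maximal diameter of subset partition graphs}

\begin{theorem}\label{thm:main}
Let $n\ge2d\ge4$, and put $\alpha=\sqrt{\log(2+d/\log n)}$.
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that $\SDR(d,n)\le(n-d)^{C\alpha}$.
\item[(b)] For each $k\ge1$ there is $c_k>0$ such that, if $n$ is large and $d\ge\log n\cdot\log^{(k)}n$, then $\SDR(d,n)\ge n^{c_k\alpha}$.
\end{enumerate}
The bound in (b) is attained by a subset partition graph with all four properties. It is also attained by the dual graph of an $r$-normal complex of dimension $d-1$ with at most $n$ vertices, where $r=\lfloor(d/\log n)^{1/20}\rfloor$.
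\end{theorem}
\begin{proof}
(a) Let $\ell=\ell_0+\lceil2\alpha\rceil$, $K=2^\ell$ and $T=K^{200\ell}$. Take a connected layer family. We maintain an interval $I$ of layers and a set $F$ that lies in a member of each of them, starting with all layers and $F=\emptyset$. Let $V$ be the set of symbols outside $F$ used by the members that contain $F$ and lie in these layers. If $V=\emptyset$, then $F$ is itself a member, so $|I|=1$.

While $|I|\ge T$, cut $I$ into $T$ intervals $I_1,\dots,I_T$, each of size at least $|I|/(2T)$. Let $\cK_t$ consist of the sets $G\subseteq V$ such that $F\cup G$ lies in a member of some layer in $I_t$. This sequence is convex. Apply Lemma~\ref{lem:weighted} with the uniform measure on $V$. Since $G\in\cK_{t-1}\cap\cK_{t+1}$, the set $F\cup G$ lies in a member of every layer in $I_t$. Replace $(F,I)$ by $(F\cup G,I_t)$. The new $V$ is $\Lambda_t(G)$.

Each iteration adds more than $K^\ell$ symbols to $F$, or multiplies $|V|$ by at most $3/K$. So there are $O(1+d/K^\ell+(\log n)/\ell)$ iterations, and each divides $|I|$ by at most $2T=2^{O(\ell^2)}$. The logarithm of the number of layers is therefore
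\[O\big(\ell^2+d\,\ell^22^{-\ell^2}+\ell\log n\big).\]
Here $\ell^2=O(\log n)$, and $d\,\ell^22^{-\ell^2}=O(d\,2^{-\alpha^2})=O(\log n)$. As $\ell=O(\alpha)$ and $n\le(n-d)^2$, this proves (a).

(b) Put $x=(d/\log n)^{1/20}$ and $m=n^{1/20}$. For large $n$, the number $x$ is large and $\log^{(k+1)}m\le x\le m$. By Lemma~\ref{lem:long}, there is a layered family of length $T=\lceil m^{\gamma_{k+1}\sqrt{\log x}}\rceil$ on at most $m$ symbols whose members have size at most $e=\lfloor x(\log x)^{k+1}\log m\rfloor$. Put $J=\lceil\sqrt{\log x}\,\rceil$ and $D=reJ+2$, so that $D+1\le x^3\log n$. Choose a prime $p$ between $n^{1/4}$ and $2n^{1/4}$. Then $D+1\le p$ and $T\le p^J$.

Apply Lemma~\ref{lem:uniform} with member size $D+1$, and then Lemma~\ref{lem:complex}. Both resulting objects use at most $2rmp^2\le n/2$ symbols, and their sets have size at most $2D\le d$. Add common new symbols to all sets until their size is $d$. This preserves the diameter, the four properties and $r$-normality, and it uses at most $n$ symbols in all. Finally, $\log T$ is at least a constant multiple of $\gamma_{k+1}\alpha\log n$.
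\end{proof}

Numbering the copies of each symbol shows that $\SDR(d,n)\le H(d,n)\le\SDR(d,dn)$, so Theorem~\ref{thm:main} also governs multisets when $2d\le n$. For larger $d$, the Kalai--Kleitman argument gives $n\,d^{\log n}$ (see~\cite{SantosSurvey}). In fact the exponent of $d$ need not grow with $n$.

\begin{theorem}\label{thm:multi}
For $d,n\ge2$ with $2d\ge n$, one has $\log H(d,n)=\Theta(\log d+\log^{3/2}n)$.
\end{theorem}
\begin{proof}
We have $H(d,n)\ge d$. Adding copies of one symbol to all members also gives $H(d,n)\ge\SDR(\lfloor n/2\rfloor,n)$. So the lower bound follows from Theorem~\ref{thm:main}(b).

For the upper bound, let $\ell=\ell_0+\lceil\sqrt{2\log n}\,\rceil$, and define $K$ and $T$ as in part (a) above. Maintain $I$ and a multiset $F$ as before. Also maintain integers $k_v\ge0$ such that every member containing $F$ in these layers has fewer than $n^{k_v}$ further copies of $v$. Initially $k_v=\lceil\log(d+1)/\log n\rceil$. Put $\Psi=\sum_{v:\,k_v\ge1}K^{k_v}$. If $\Psi=0$, then $|I|=1$.

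While $|I|\ge T$, cut $I$ into $I_1,\dots,I_T$ as before. For each $v$ with $k_v\ge1$, create $2n$ tokens, each standing for $n^{k_v-1}$ further copies of $v$ and having measure $K^{k_v}/(2n\Psi)$. A set of tokens belongs to $\cK_t$ if $F$ together with these copies lies in a member of some layer in $I_t$. This sequence is convex. A face has fewer than $n$ tokens of each symbol, so its size is less than $n^2\le K^\ell$. Lemma~\ref{lem:weighted} thus gives $t$ and $G\in\cK_{t-1}\cap\cK_{t+1}$ such that $\Lambda_t(G)$ has measure at most $3/K$. Add the copies represented by $G$ to $F$, and replace $I$ by $I_t$.

The tokens of one symbol are interchangeable, so $\Lambda_t(G)$ contains either none or more than half of them. In the first case we may lower $k_v$ by one. The symbols in the second case contribute at most $6\Psi/K$ to $\Psi$. So each iteration multiplies $\Psi$ by at most $7/K$, and there are $O(1+(\log n)/\ell+\log d/\log n)$ iterations. Each divides $|I|$ by at most $2T=n^{O(1)}$, which gives the upper bound.
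\end{proof}

The largest diameter of a pointed polyhedron is attained by a simple one (see~\cite{KW}), whose graph satisfies dimension reduction. So Theorem~\ref{thm:main}(a) bounds the diameter of every pointed $d$-polyhedron with $n\ge2d$ facets. For subset partition graphs, the exponent has order $\sqrt{\log d}$ throughout $2d\le n\le2^{d^{0.99}}$, and order $\sqrt{\log\log d}$ at $n=2^{d/\log d}$. It has order $1$ when $d=O(\log n)$, since $\SDR(d,n)\ge n-d$. In particular, H\"ahnle's conjecture is false, and no polynomial bound follows from the four properties or from any fixed Serre condition.

We have not determined the exponent when $d/\log n$ tends to infinity more slowly than every iterated logarithm of $n$. Nor do we claim that our complexes are Cohen--Macaulay, and they give no lower bound for polytopes. Whether convexity permits a smaller exponent remains open.

\end{document}
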